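\documentclass[a4paper,10pt]{article}
\usepackage[hmargin=2.3cm,vmargin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\cA}{\mathcal A}\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}\newcommand{\cF}{\mathcal F}
\newcommand{\cJ}{\mathcal J}\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}
\newcommand{\E}{\mathbb E}\newcommand{\one}{\mathbf 1}
\newcommand{\bz}{\mathbf z}\newcommand{\by}{\mathbf y}
\newcommand{\bu}{\mathbf u}\newcommand{\bv}{\mathbf v}
\newcommand{\ad}{\mathrm{ad}}\newcommand{\mem}{\mathrm{mem}}
\newcommand{\sr}{\mathrm{sr}}\newcommand{\un}{\mathrm{un}}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\Sym}{Sym}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
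\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Superposition codes against adaptive quantum jammers: capacity regions
of the quantum broadcast channel with confidential messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
We give multi-letter characterizations of the capacity regions for
simultaneous transmission of common, public and confidential messages over a
finite-dimensional compound quantum broadcast channel with a jammer. The jammer
has a quantum input and a quantum memory, receives an output of its own after
each channel use, and finally hands its memory to the eavesdropper. If the users
share randomness that is hidden from the jammer, the region is the same as for
memoryless jamming. Without shared randomness, the region is given by a second
formula and two symmetrizability conditions. The second formula can be replaced
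by the first if the jammer receives no output, and an example shows that it
cannot in general. For a trivial jammer we recover the capacity theorems of
Boche, Jan{\ss}en and Saeedinaeeni, extended to three messages, maximal error
and semantic security.

\section{Introduction}
A code for a compound channel must work for every member of a given set of
channels, but it may rely on that member staying fixed during the transmission.
Boche, Jan{\ss}en and Saeedinaeeni \cite{BJS} determined the capacity regions of
the compound quantum broadcast channel for a confidential message, meant for Bob
and hidden from Eve, together with either a common message, decoded by both, or
a public message, which only Bob has to decode. They proposed two further
problems: the trade-off between all three messages, and the extension to channels
that vary arbitrarily from one use to the next.

We solve both problems, in a model that is more general than the arbitrarily
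varying channel. Besides the unknown compound state, the channel has a quantum
input controlled by a jammer and a quantum output returned to the jammer. The
jammer may entangle its inputs with each other and with its memory, and it may
adapt each input to everything it has received. Decoding must succeed even if the
jammer knows the message. Secrecy must hold even if Eve obtains the jammer's
memory.

Our first theorem says that with shared randomness none of these abilities does
more harm than using the same jamming state every time and storing its
purifications and the outputs. The formula of \cite{BJS}, applied to the
resulting memoryless channels, is therefore still the capacity region. Our
second theorem determines the region without shared randomness. Here the
dichotomy of Ahlswede \cite{Ahl} fails: the unassisted capacity can be positive
and yet smaller than the assisted one.

The closest earlier work on jamming is that of Boche, Deppe, N\"otzel and Winter
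\cite{BDNW}. They found the random coding capacities and proved a dichotomy for
a jammer with entangled inputs, extending the results for classical jammers in
\cite{ABBN}; see \cite{CYB} for a minimax approach. These works have one
receiver, no secrecy constraint and no output to the jammer. For
classical-quantum channels with classical jammers, secrecy was treated in
\cite{BCDN} and jammers who know the codeword in \cite{BCC}. Adaptive quantum
adversaries have been studied in channel discrimination \cite{FFF} and in
entropy accumulation \cite{MFSR}. In other directions, universal superposition
coding was developed further in \cite{HC}, and strong converses for private
communication over a known memoryless channel were proved in \cite{BT,CHT}. We
are not aware of an earlier capacity formula for adaptive quantum jammers, even
for a single public message.

The robustification and elimination techniques suggested in \cite{BJS} do not
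apply directly. A permuted adaptive strategy need not be a strategy, and a
jammer who observes the transmission can learn a short random seed. We use two
other tools. The first is a test, based on a Gaussian measurement, whose
probability of failure is bounded by expectations of product operators
(Lemma~\ref{test}). Adaptivity cannot increase such bounds, and the same test
gives both reliability and secrecy. The second is a random interleaving of code
blocks with maximally mixed letters, under which an adaptive jammer acts on each
block almost like a mixture of memoryless ones (Lemma~\ref{interleave}).

Several ideas are borrowed. We keep the layered codebook and the covering step
of \cite{BJS}. Resolving a list by a hash comes from \cite{Gur,Lan}, and reusing
a secrecy seed from \cite{BTV}. The Gaussian measurement is a smooth version of
pinching, written as a mixture of rotations as in \cite{SBT}. Expressing secrecy
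by a relative entropy of coherence and linearizing it is familiar from key
distribution \cite{WLC}, and the min-entropy estimate inside Lemma~\ref{cover}
is of the kind given by entropy accumulation \cite{MFSR}. The maximally mixed
letters play the part of the privacy blanket of \cite{BBGN}.

Section~\ref{notation} fixes the notation, and Section~\ref{results} contains
the definitions and the main theorems. The direct parts are proved in
Section~\ref{coding} and the converses in Section~\ref{outer}. In
Section~\ref{special} we recover the compound theorems and separate the two
regions. Standard tools and the proofs of the lemmas on tests and interleaving
are in the appendices.

\section{Notation and conventions}\label{notation}
Alphabets are finite and Hilbert spaces are finite-dimensional. The dimension of
a system $X$ is $d_X$. Logarithms are natural, $H$ is the von Neumann entropy,
$I$ is the (conditional) mutual information, and $h$ is the binary entropy. We
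write $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\diamond$ for the
operator, trace, Hilbert--Schmidt and diamond norms. For Hermitian $\Lambda$,
the spectral projection for $[x,\infty)$ is $\{\Lambda\ge x\}$. The average of
an operator over all permutations of its tensor factors is denoted by $\Sym$. We
put $[M]=\{1,\dots,M\}$ and $x_+=\max\{x,0\}$. Bold letters denote words. For
$z=(z_0,z_1,z_2)$, the symbols $z_{<i}$ and $z_{\le i}$ denote initial segments.

A quantity is \emph{exponentially small} in $k$ if it is at most $e^{-ck}$ for
some $c>0$ and all $k\ge k_0$. The constants $c,k_0$ never depend on the
compound state, the jamming strategy, the message or the codeword.

\section{Basic definitions and main results}\label{results}
Let $\cJ=\{\cN_s\}_{s\in S}$ be an arbitrary nonempty set of quantum channels
\[
\cN_s:AJ\to BEF .
\]
Alice controls $A$ and the jammer controls $J$. The outputs $B$, $E$ and $F$ go
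to Bob, Eve and the jammer. The state $s$ is fixed during a transmission, and
the code may not depend on it.

\begin{definition}[Strategies]
A strategy $\Gamma$ of length $n$ consists of memory systems $T_1,\dots,T_n$ of
arbitrary finite dimensions, a state on $J_1T_1$, and channels
$F_tT_t\to J_{t+1}T_{t+1}$ for $t<n$. With $T:=F_nT_n$, it turns $n$ uses of
$\cN_s$ into a channel $\cN_{s,\Gamma}:A^n\to B^nE^nT$. The memoryless strategy
given by a state $\sigma$ on $J$ prepares a fresh purification of $\sigma$ for
each use, and stores all purifying systems and all outputs $F_t$.
\end{definition}

Superscripts denote marginals, as in $\cN^B_{s,\Gamma}$. If $J$ and $F$ are
trivial, we have a compound channel. If $F$ is trivial and $|S|=1$, we have a
fully quantum arbitrarily varying channel. Classical inputs are covered by
channels that begin with a measurement.

\begin{definition}[Codes]
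An $(n,M_0,M_1,M_2)$ code with shared randomness consists of a random variable
$W$ and, for each value $w$, states $\rho_{m,w}$ on $A^n$, a POVM $(D^w_m)_m$ on
$B^n$ and a POVM $(\tilde D^w_{m_0})_{m_0}$ on $E^n$. Here
$m=(m_0,m_1,m_2)\in[M_0]\times[M_1]\times[M_2]$ lists the common, public and
confidential messages. The code is unassisted if $W$ is constant.
\end{definition}

The states $\rho_{m,w}$ may be mixed, so Alice always has private randomness. We
measure errors and leakage by
\begin{align*}
e_B&=\sup_{s,\Gamma,m}\E_W\tr\big[(\one-D^W_m)\,\cN^B_{s,\Gamma}(\rho_{m,W})\big],\\
e_E&=\sup_{s,\Gamma,m}\E_W\tr\big[(\one-\tilde D^W_{m_0})\,\cN^E_{s,\Gamma}(\rho_{m,W})\big],\\
e_L&=\sup_{s,\Gamma,m,m'}\E_W\,\tfrac12\big\|\cN^{ET}_{s,\Gamma}(\rho_{m,W}-\rho_{m',W})\big\|_1 ,
\end{align*}
where $m$ and $m'$ differ only in their confidential parts. The last criterion
is the distinguishability form of semantic security. Eve knows $W$, but the
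strategy cannot depend on it.

\begin{definition}[Achievable rate triple]
A triple $(R_0,R_1,R_2)$ of nonnegative numbers is achievable if there are
$(n,M_{0,n},M_{1,n},M_{2,n})$ codes with $\liminf_n\frac1n\ln M_{i,n}\ge R_i$
for $i=0,1,2$ and $e_B,e_E,e_L\to0$. The set of triples achievable with shared
randomness is $C_\sr[\cJ]$. The set achievable by unassisted codes is
$C_\un[\cJ]$.
\end{definition}

Both sets are closed, by a diagonal argument. To state the theorems, define an
\emph{$l$-ensemble} $\cE$ to consist of a random variable
$Z=(Z_0,Z_1,Z_2)=(U,V,Y)$ with law $p$, an independent \emph{seed} $W$ with
alphabet $\cW$, and states $\rho_{z,w}$ on $A^l$. Values $z$ with $p(z)=0$ are
discarded. For $s\in S$ and an \emph{assignment} $z\mapsto\Gamma_z$ of
strategies of length $l$, we evaluate entropies on
\[
\E_{Z,W}\ |Z,W\rangle\langle Z,W|\otimes\cN_{s,\Gamma_Z}(\rho_{Z,W}),
\]
and write $B,E$ for $B^l,E^l$. Put
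\begin{equation}\label{quantities}
\begin{aligned}
I_0&=\inf\min\{I(U;WB),I(U;WE)\},&\qquad I_1&=\inf I(V;WB|U),\\
I_2&=\inf I(Y;WB|UV),& I_L&=\sup I(Y;WET|UV).
\end{aligned}
\end{equation}
The infima run over all $s$ and all assignments. The supremum runs over all $s$
and the assignments that depend on $(u,v)$ only. Let $I_0^\mem,\dots,I_L^\mem$
be the same quantities when all $\Gamma_z$ equal one memoryless strategy, so
that the extrema run over pairs $(s,\sigma)$. Define
\[
\cB_\ad(\cE)=[0,I_0]\times[0,I_1]\times[0,(I_2-I_L)_+],
\]
define $\cB_\mem(\cE)$ likewise from the memoryless quantities, and set
\[
\cR_\ad=\cl\bigcup_{l\ge1}\bigcup_{\cE}\tfrac1l\,\cB_\ad(\cE),\qquad
\cR_\mem=\cl\bigcup_{l\ge1}\bigcup_{\cE}\tfrac1l\,\cB_\mem(\cE).
\]
These unions run over \emph{seedless} $l$-ensembles, that is, $|\cW|=1$. Seeds
are needed only in the proofs.

\begin{theorem}\label{main1}
For every set $\cJ$ of channels $AJ\to BEF$ between finite-dimensional systems,
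\[
C_\sr[\cJ]=\cR_\mem .
\]
\end{theorem}

For unassisted codes we need a version of the symmetrizability conditions of
\cite{ABBN,BDNW}.

\begin{definition}
For $O\in\{B,E\}$, the set $\cJ$ is $O$-symmetrizable if, for all $l$ and all
states $\rho_0,\rho_1$ on $A^l$,
\[
\inf_{s,s',\Gamma,\Gamma'}\big\|\cN^O_{s,\Gamma}(\rho_0)-\cN^O_{s',\Gamma'}(\rho_1)\big\|_1=0 .
\]
\end{definition}

\begin{theorem}\label{main2}
For every set $\cJ$ of channels $AJ\to BEF$ between finite-dimensional systems,
\[
C_\un[\cJ]=
\begin{cases}
\{(0,0,0)\}&\text{if $\cJ$ is $B$-symmetrizable},\\
\cR_\ad\cap\{R_0=0\}&\text{if $\cJ$ is $E$-symmetrizable but not $B$-symmetrizable},\\
\cR_\ad&\text{otherwise}.
\end{cases}
\]
If $F$ is trivial, the same statement holds with $\cR_\mem$ in place of
$\cR_\ad$.
\end{theorem}

\begin{remark}\label{exponential}
For every point $R$ of either capacity region and every $\eta>0$, the proofs give
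codes of rates at least $(R_i-\eta)_+$ for which $e_B$, $e_E$ and $e_L$ are
exponentially small in $n$.
\end{remark}

\section{Coding for the jammed broadcast channel}\label{coding}
We begin with some preliminaries. Fix the law $p$ of an ensemble. A word
$\bz_{\le i}$ of length $k$ is \emph{typical} if all its letters have positive
probability and its type is within $\ell_1$-distance $(i+1)k^{-1/3}$ of the law
of $Z_{\le i}$. Given a typical $\bz_{<i}$, draw $\bz_i$ from the conditional
product law $p(\cdot|\bz_{<i})$. By Chebyshev's inequality, $\bz_{\le i}$ is
typical with probability at least $1/2$ for large $k$. Conditioning on this
event gives the \emph{pruned} law
\begin{equation}\label{pruned}
p'(\cdot|\bz_{<i})\le2\,p(\cdot|\bz_{<i}).
\end{equation}

We call a state $\omega$ on sites $X_1,\dots,X_k$ \emph{dominated} by sets of
states $\cA_1,\dots,\cA_k$ if
\begin{equation}\label{dominated}
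\tr[\omega(\Lambda_1\otimes\dots\otimes\Lambda_k)]
\le\prod_{t=1}^k\sup_{\rho\in\cA_t}\tr[\rho\Lambda_t]
\qquad\text{for all }\Lambda_t\ge0 .
\end{equation}

\begin{lemma}\label{causal}
Fix $s$ and group the channel uses into $k$ consecutive blocks. Suppose the
blocks of inputs, each with a reference system attached, are in a product state.
Let $X_t$ consist of part of the $t$-th reference and of outputs of block $t$
that are not returned to the jammer. Let $\cA_t$ be the set of states of $X_t$
obtained by sending block $t$ alone, under all strategies. Then $\cA_t$ is
convex, and under every strategy the state of $X_1\dots X_k$ is dominated by
$\cA_1,\dots,\cA_k$.
\end{lemma}
\begin{proof}
A random choice between strategies is a strategy, which gives convexity. Stop
the transmission after $k-1$ blocks. Weight the state by
$\Lambda_1\otimes\dots\otimes\Lambda_{k-1}$ and trace out everything the jammer
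does not hold. What remains is a positive operator of trace
$\tr[\omega(\Lambda_1\otimes\dots\otimes\Lambda_{k-1}\otimes\one)]$, in a tensor
product with block $k$. If it is nonzero, its normalization and the jammer's
remaining operations form a strategy for that block. So inserting $\Lambda_k$
multiplies the trace by at most $\sup_{\rho\in\cA_k}\tr[\rho\Lambda_k]$.
Induction on $k$ proves \eqref{dominated}.
\end{proof}

The next lemma is the main tool of this section. It and the lemma after it are
proved in Appendix~\ref{apptest}.

\begin{lemma}\label{test}
Fix $\kappa,\delta>0$. Let $r\in\mathbb R$, and let $a=\bigotimes_{t\le k}a_t$
and $b=\bigotimes_{t\le k}b_t$ be positive definite with
$\|\ln a_t\|,\|\ln b_t\|\le\kappa$. There is an operator
$0\le Q_r(a,b)\le\one$ with the following properties.
\begin{enumerate}
\item With $\theta$ a centered Gaussian variable of variance $1/(4\delta k)$,
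\[
Q_r(a,b)\le e^{-k(r-\delta)}\,\E_\theta\,b^{-1/2+\mathrm i\theta}\,a\,b^{-1/2-\mathrm i\theta}.
\]
\item If $\omega$ is dominated by $\cA_1,\dots,\cA_k$ and
$\sum_t\inf_{\rho\in\cA_t}\tr[\rho(\ln a_t-\ln b_t)]\ge k(r+\delta)$, then
$\tr[\omega(\one-Q_r(a,b))]$ is exponentially small, with constants depending
only on $\kappa$ and $\delta$.
\end{enumerate}
\end{lemma}

The operators $a_t,b_t$ will be chosen as follows. For a family of states
$(\tau_z)$, write $\tau_{z_{\le i}}$ and $\tau_{z_{<i}}$ for its conditional
averages under $p$. For a system containing a register $Y$, let $\Delta$ be the
dephasing of $Y$ in its standard basis, and put
\[
f(\rho)=H(\Delta\rho)-H(\rho).
\]
If $X'$ purifies $\rho$, then $H(\rho)=H(X')$, and $H(\Delta\rho)$ equals
$H(YX')$ after a measurement of $Y$. Hence
\begin{equation}\label{duality}
f(\rho)=H(Y|X').
\end{equation}

\begin{lemma}\label{tangent}
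Fix a system $X$, the law $p$, an index $i\in\{0,1,2\}$ and $\delta>0$.
\begin{enumerate}
\item There is a finite set $\cF$ of families of positive definite states on $X$
such that, for all nonempty convex sets of states $(\cA_z)$, some $\tau\in\cF$
satisfies
\[
\sum_zp(z)\inf_{\rho\in\cA_z}\tr[\rho(\ln\tau_{z_{\le i}}-\ln\tau_{z_{<i}})]
\ge\inf_{\rho_z\in\cA_z}I(Z_i;X|Z_{<i})-\delta .
\]
\item There is $\kappa$ such that, for every nonempty convex set of states
$\cA$, some state $\tau\ge e^{-\kappa}\one$ satisfies
\[
\inf_{\rho\in\cA}\tr[\rho(\ln\tau-\ln\Delta\tau)]\ge\inf_{\cA}f-\delta .
\]
\end{enumerate}
\end{lemma}

\subsection{Superposition codes}
The goal of this subsection is the following statement.

\begin{proposition}\label{direct}
Let $\cE$ be an $l$-ensemble with seed alphabet $\cW$, and let
$R\in\cB_\ad(\cE)$.
\begin{enumerate}
\item We have $R/l\in C_\sr[\cJ]$.
\item Suppose that $\cJ$ is not $B$-symmetrizable, and that $R_0=0$ or $\cJ$ is
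not $E$-symmetrizable. Then $R/(l+\kappa_0\ln|\cW|)\in C_\un[\cJ]$, where
$\kappa_0$ depends only on $\cJ$.
\end{enumerate}
\end{proposition}

We prepare the proof with three lemmas, on decoding, on secrecy and on sending
side information. Fix $\cE$ and $\delta>0$. To \emph{send the word} $\bz$ means
to input $\bigotimes_{t\le k}\rho_{z_t,W_t}$, where $z_t$ is the $t$-th letter of
$\bz$ and the seeds $W_t$ are fresh and independent. For now, both receivers are
given the seeds.

\begin{lemma}\label{decode}
For large $k$ and $i=0,1,2$, there are projections $Q_i(\bz_{\le i})$ on
$(WB^l)^k$ such that, for typical $\bz_{<i}$,
\begin{equation}\label{alarm}
\E_{\bz_i\sim p'(\cdot|\bz_{<i})}\,Q_i(\bz_{\le i})\le e^{-k(I_i-6\delta)}\one .
\end{equation}
If a typical word $\bz$ is sent, then for every $s$ and every strategy, Bob's
state fails the test $Q_i(\bz_{\le i})$ with exponentially small probability.
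For $i=0$ the same holds for Eve.
\end{lemma}
\begin{proof}
Take $X=WB^l$, let $\cF$ be given by Lemma~\ref{tangent}, and put
$r=I_i-3\delta$. For $\tau\in\cF$, let $a$ and $b$ be the tensor products of the
states $\tau_{z_{\le i}}$ and $\tau_{z_{<i}}$ along the word, and let
$Q^\tau=Q_r(a,b)$. Define
\[
Q_i=\Big\{\sum_{\tau\in\cF}Q^\tau\ge e^{-k\delta}\Big\}
\le e^{k\delta}\sum_{\tau\in\cF}Q^\tau .
\]
Under $p(\cdot|\bz_{<i})$ the mean of $a$ is $b$. By Lemma~\ref{test}(1), the
mean of $Q^\tau$ is therefore at most $e^{-k(I_i-4\delta)}\one$. Together with
\eqref{pruned}, this gives \eqref{alarm} once $2|\cF|\le e^{k\delta}$.

Fix $s$. By Lemma~\ref{causal}, Bob's state $\omega$ is dominated by convex sets
$\cA_{z_t}$ that depend only on $s$ and the letter $z_t$. For these sets, the
infimum of $I(Z_i;X|Z_{<i})$ is at least $I_i$. Choose $\tau$ by
Lemma~\ref{tangent}(1). As $\bz$ is typical, the sum in Lemma~\ref{test}(2) is at
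least $k(I_i-2\delta)$ for large $k$. So $\tr[\omega(\one-Q^\tau)]$ is
exponentially small. Finally,
$(\one-Q_i)(Q^\tau)^2(\one-Q_i)\le e^{-k\delta}\one$, and hence
\[
\|(\one-Q_i)\sqrt\omega\|_2
\le\|(\one-Q_i)Q^\tau\|+\|(\one-Q^\tau)\sqrt\omega\|_2
\le e^{-k\delta/2}+\sqrt{\tr[\omega(\one-Q^\tau)]}.
\]
For Eve, take $X=WE^l$.
\end{proof}

\begin{lemma}\label{cover}
Fix $s$, a strategy and a typical word $(\bu,\bv)$. Let $\sigma_\by$ be the state
of the seeds, Eve's outputs and $T$ when $(\bu,\bv,\by)$ is sent. Let
$\bar\sigma$ be its mean under $p'(\cdot|\bu,\bv)$. If $\by_1,\dots,\by_L$ are
pairwise independent with this law and $L\ge e^{k(I_L+6\delta)}$, then
\[
\E\Big\|\frac1L\sum_{\beta=1}^L\sigma_{\by_\beta}-\bar\sigma\Big\|_1
\]
is exponentially small.
\end{lemma}
\begin{proof}
Dilate $\cN_s$ to an isometry with an environment $G$ whose dimension does not
depend on $s$. Enlarging $T$ can only increase the trace distance, so we may
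assume that the strategy consists of a pure state and isometries. For a letter
$(u,v)$ consider the block input
\begin{equation}\label{purified}
|\varphi_{uv}\rangle=\sum_{y,w}\sqrt{p(y|u,v)\Pr(W=w)}\;
|y\rangle_Y|w\rangle_W|w\rangle_{W'}|\rho_{uvy,w}\rangle_{A^lA'},
\end{equation}
whose last factor purifies $\rho_{uvy,w}$. Take $X=YW'A'B^lG^l$, and let
$\cA_{uv}$ be the sets from Lemma~\ref{causal}. Every element of $\cA_{uv}$ comes
from a pure strategy, and is then purified by $WE^lT$. By \eqref{duality} and
the definition of $I_L$,
\[
\sum_{u,v}p(u,v)\inf_{\cA_{uv}}f\ \ge\ H_*:=H(Y|UV)-I_L .
\]
Choose $\tau_{uv}$ by Lemma~\ref{tangent}(2), and put
\[
a=\bigotimes_t\tau_{u_tv_t},\qquad b=\bigotimes_t\Delta\tau_{u_tv_t},\qquad
Q=Q_{H_*-3\delta}(a,b).
\]
Let $\Psi$ be the pure output state for the input
$\bigotimes_t\varphi_{u_tv_t}$, and let $\sigma=\tr_{X^k}\Psi$. By typicality
and Lemma~\ref{test}(2), the number $\epsilon=\tr[\Psi(\one-Q)]$ is
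exponentially small.

Let $\Pi_\by$ project the registers $Y^k$ onto $\by$. It commutes with $b$, and
$\Pi_\by a\Pi_\by=\Pi_\by b$. So Lemma~\ref{test}(1) gives
\[
\|\sqrt Q\,\Pi_\by\sqrt Q\|=\|\Pi_\by Q\Pi_\by\|\le e^{-k(H_*-4\delta)}.
\]
For $\by$ in the support of $p'$, define $\sigma'_\by\ge0$ by
\[
p(\by|\bu,\bv)\,\sigma'_\by=\tr_{X^k}\big[\sqrt Q\,\Pi_\by\sqrt Q\,\Psi\big].
\]
Typicality gives $p(\by|\bu,\bv)\ge e^{-k(H(Y|UV)+\delta)}$, and therefore
\begin{equation}\label{maxbound}
\sigma'_\by\le e^{k(I_L+5\delta)}\sigma .
\end{equation}
We also have $\|\Psi-\sqrt Q\Psi\sqrt Q\|_1\le2\sqrt\epsilon$. Measuring $Y^k$,
discarding the rest of $X^k$ and using \eqref{pruned}, we obtain
$\E_{p'}\|\sigma_\by-\sigma'_\by\|_1\le4\sqrt\epsilon$. Moreover
$\E_{p'}\tr\sigma'_\by\le2$.

For $\Lambda$ supported on the support of $\sigma$, H\"older's inequality gives
$\|\Lambda\|_1\le\|\sigma^{-1/4}\Lambda\sigma^{-1/4}\|_2$. Pairwise independence
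and \eqref{maxbound} now yield
\[
\E\Big\|\frac1L\sum_\beta\sigma'_{\by_\beta}-\E_{p'}\sigma'_\by\Big\|_1
\le\Big(\frac1L\,\E_{p'}\tr\big[\sigma'_\by\sigma^{-1/2}\sigma'_\by\sigma^{-1/2}\big]\Big)^{1/2}
\le\sqrt{2e^{-k\delta}} .
\]
Replacing $\sigma'_\by$ by $\sigma_\by$ adds at most $8\sqrt\epsilon$.
\end{proof}

\begin{lemma}\label{trailer}
If $\cJ$ is not $O$-symmetrizable, there is a constant $\kappa_O$ such that, for
large $x$, an unassisted code of length at most $\kappa_Ox$ transmits
$\lceil e^x\rceil$ messages to the receiver $O$ with maximal error exponentially
small in $x$.
\end{lemma}
\begin{proof}
Choose states $\rho_0,\rho_1$ on $A^{l_0}$ whose outputs are always at distance
at least $\gamma>0$. Partition $S$ into finitely many cells of diameter at most
$\gamma/(4l_0)$ in diamond norm. Let $\cA_{c,j}$ be the convex hull of the
outputs of $\rho_j$ over all strategies and all $s$ in the cell $c$. It lies
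within $\gamma/4$ of the convex set of outputs for any one member of $c$. Thus
$\cA_{c,0}$ and $\cA_{c',1}$ are at distance at least $\gamma/2$, and some
observable separates them with a positive gap.

To send a bit $j$, Alice repeats $\rho_j$. For each pair $(c,c')$, the receiver
measures the corresponding observable on a separate group of copies, and compares
the mean with the midpoint of the gap. He decides for $0$ if there is a $c$ such
that all tests $(c,\cdot)$ say $0$, and for $1$ otherwise. Let $c_*$ be the true
cell. By Lemmas~\ref{causal} and~\ref{hoeffding}, a fixed number of copies
ensures, with probability at least $9/10$, that all tests $(c_*,\cdot)$ say $0$
if $j=0$ and that all tests $(\cdot,c_*)$ say $1$ if $j=1$. In both cases the
decision is correct.

This holds for every initial state of the jammer. If many bits are sent, each is
therefore wrong with probability at most $1/10$ given the earlier outcomes. Use
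a binary code of positive rate and relative distance $1/3$, which exists by the
Gilbert--Varshamov bound, and apply Azuma's inequality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{direct}]
\emph{The codebook.} Let $q$ be a power of two with
$e^{k\delta}\le q<2e^{k\delta}$, and put
\[
M_i=\lceil e^{k(I_i-8\delta)}\rceil\quad(i=0,1),\qquad
M_2=\lceil e^{k(I_2-I_L-15\delta)}\rceil,\qquad
L=\lceil e^{k(I_L+6\delta)}\rceil .
\]
If $R_0=0$, take $M_0=1$ instead. The codebook is a tree with three layers,
indexed by $m_0$, by $m_1$, and by
$(m_2,\beta,\xi)\in[M_2]\times[L]\times\mathbb F_q$. If $M_2=1$, no secrecy is
needed and we allow only $\beta=1$ and $\xi=0$. For large $k$, the branching
number $L_i$ of layer $i$ is then either $1$ or at most $e^{k(I_i-7\delta)}$.

Each node of layer $i$ gets a word $\bz_i$, drawn independently from
$p'(\cdot|\bz_{<i})$ given the words of its ancestors. To send $m$, Alice picks
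$(\beta,\xi)$ uniformly and sends the word of the leaf $j=(m,\beta,\xi)$. Every
such word is typical.

Take the projections of Lemma~\ref{decode}, but replace $Q_i$ by $\one$ when
$L_i=1$. Then
\begin{equation}\label{children}
L_i\,\E[Q_i\,|\,\bz_{<i}]\le
\begin{cases}e^{-k\delta}\one&\text{if }L_i>1,\\ \one&\text{if }L_i=1.\end{cases}
\end{equation}
The test of leaf $j$ is $Q(j)=Q_0Q_1Q_2Q_1Q_0$, evaluated on its word. Let
$\omega$ be Bob's state when that word is sent. Since
\[
\|(\one-Q_2Q_1Q_0)\sqrt\omega\|_2\le\sum_i\|(\one-Q_i)\sqrt\omega\|_2,
\]
the probability $\tr[\omega(\one-Q(j))]$ is exponentially small. Bob applies
Lemma~\ref{HN} to a set of candidate leaves containing $j$. His error is at most
\begin{equation}\label{error}
2\tr[\omega(\one-Q(j))]+4\sum_{\text{candidates }j'\ne j}\tr[\omega\,Q(j')].
\end{equation}
Eve decodes $m_0$ in the same way, with her own tests and the first layer only.

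\emph{Codes with shared randomness.} The codebook and the seeds are shared, and
all leaves are candidates. Condition on the word of $j$, which fixes $\omega$.
By \eqref{children}, the tests of all leaves whose paths first depart from that
of $j$ in layer $i$ have a sum with mean at most $e^{-k\delta}\one$. So the sum
in \eqref{error} has mean at most $3e^{-k\delta}$. For secrecy, condition on the
first two layers. By Lemma~\ref{cover}, the adversary's state is on average
exponentially close to $\bar\sigma$, which does not depend on $m_2$. Letting
$\delta\to0$ proves part 1.

\emph{Unassisted codes: construction.} Call the root or an inner node
\emph{good} if the projections $Q_i$ of its children sum to at most $k^2\one$.
For the root we require this of Eve's projections too. The dimensions and the
number of nodes are $e^{O(k)}$. By \eqref{children} and Lemma~\ref{chernoff}, we
can fix the first two layers so that the root and the nodes of the first layer
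are good. With probability at least $1-e^{-k^2/2}$, the random third layer
$\mathsf Y$ then makes the remaining inner nodes good. In that case
\begin{equation}\label{list}
\sum_jQ(j)\le k^6\one .
\end{equation}
The joint laws of all pairs of words in $\mathsf Y$, together with the
probability of this good event, are $e^{O(k)}$ linear functionals of the law of
$\mathsf Y$. By Carath\'eodory's theorem, we may preserve all of them while
reducing the support of $\mathsf Y$ to at most $e^{c_1k}$ values, for a constant
$c_1$.

Assign distinct polynomials $P_{m,\beta}$ over $\mathbb F_q$ without constant
term to the pairs $(m,\beta)$. Assign distinct polynomials $\tilde P_{m_0}$ to
the common messages. Since $q\ge e^{k\delta}$, their degrees can be bounded by a
constant $c_2$.

Fix an integer $\nu$. Alice draws $\mathsf Y$ privately, once, and uses it in
$\nu$ consecutive frames of $kl$ channel uses. Each frame carries its own message
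triple, with fresh $(\beta,\xi)$ and fresh seeds. For each frame she also draws a
uniform $\alpha\in\mathbb F_q$ and forms the tags
\[
\chi=\xi+P_{m,\beta}(\alpha),\qquad\tilde\chi=\tilde P_{m_0}(\alpha).
\]
After the last frame she uses Lemma~\ref{trailer} to send a trailer to Bob, and
again to Eve if $M_0>1$. It contains $\mathsf Y$ and, for each frame, the seeds
and $(\alpha,\chi,\tilde\chi)$. With $\kappa_0$ the sum of the available
constants $\kappa_O$, the total length is at most
\begin{equation}\label{length}
\nu kl+\kappa_0k\,(c_1+4\nu\delta+\nu\ln|\cW|).
\end{equation}

\emph{Reliability.} The trailer is decoded with exponentially small error,
whatever the jammer knows about it. So we may analyze receivers who are given its
true content. In each frame, Bob's candidates are the leaves consistent with
$(\alpha,\chi)$. Condition on $\mathsf Y$ and on the transmitted leaf. Bob's
state $\omega$ for this frame does not depend on $\alpha$, because no input up to
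the end of the frame does. A wrong leaf is a candidate with probability at most
$c_2/q$. When \eqref{list} holds, the sum in \eqref{error} thus has mean at most
$c_2k^6/q$. The same argument applies to Eve with $\tilde\chi$. A union bound
over the $\nu$ frames shows that $e_B$ and $e_E$ are exponentially small.

\emph{Secrecy.} Let $M_2>1$, and fix $s$, the strategy and all messages. Let
$\Omega_t$ be the joint state of $\mathsf Y$ and the following \emph{record}: the
jammer's systems after frame $t$, Eve's outputs so far, and the seeds and pairs
$(\alpha,\chi)$ of the first $t$ frames. Let $\epsilon_k$ be the bound of
Lemma~\ref{cover}. We claim that
\begin{equation}\label{hybrid}
\|\Omega_t-\Omega_{\mathsf Y}\otimes\bar\Omega_t\|_1\le t\epsilon_k ,
\end{equation}
where $\Omega_{\mathsf Y}$ is the law of $\mathsf Y$ and $\bar\Omega_t$ does not
depend on the confidential messages.

This is clear for $t=0$. For the induction step, replace $\Omega_{t-1}$ by
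$\Omega_{\mathsf Y}\otimes\bar\Omega_{t-1}$, at a cost of $(t-1)\epsilon_k$.
Regard the old record as part of the jammer's memory. Frame $t$ then meets a
strategy that is independent of $\mathsf Y$ and of the confidential messages. The
pair $(\alpha,\chi)$ is uniform and independent of $(\mathsf Y,\beta)$. Given
this pair, Alice chooses uniformly among the $L$ leaves
$(m,\beta,\chi-P_{m,\beta}(\alpha))$, whose words are pairwise independent with
the pruned law. By Lemma~\ref{cover}, the new state is within $\epsilon_k$ of the
product of $\Omega_{\mathsf Y}$, a uniform pair $(\alpha,\chi)$ and $\bar\sigma$.
This proves \eqref{hybrid}.

The content of the trailer is a function of the classical registers in
$\Omega_\nu$ and of the common messages. By data processing,
$e_L\le\nu\epsilon_k$.

The rates are $\nu\ln M_i$ divided by \eqref{length}. Taking $\nu$ large and
$\delta$ small proves part 2. In both parts, intermediate block lengths are
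reached by appending a bounded number of fixed inputs.
\end{proof}

\subsection{Reduction to memoryless jamming}
We now use seeds to reduce adaptive strategies to memoryless ones.

\begin{proposition}\label{reduce}
Let $\cE$ be a seedless $l$-ensemble, let $\epsilon>0$, and put
$\lambda_l=d_J^2\ln(l+1)$. For all sufficiently large $K$ and $N$, there is a
$(Kl+N)$-ensemble whose quantities \eqref{quantities} satisfy
\[
I_i\ge K\big(I_i^\mem(\cE)-\lambda_l-\epsilon\big)\quad(i=0,1,2),\qquad
I_L\le K\big(I_L^\mem(\cE)+\lambda_l+\epsilon\big).
\]
If $F$ is trivial, its seed can be taken to have at most $K(Kl+N)^l+1$ values.
\end{proposition}

The main step is the following lemma, proved in Appendix~\ref{appinter}. For a
channel $\cM:AJ\to OF$, put $\cM_\sigma(\rho)=\tr_F\cM(\rho\otimes\sigma)$.

\begin{lemma}\label{interleave}
Take a product of $K$ states $\varphi_j$, each on $A^l$ and a reference system,
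and of $N$ maximally mixed states on $A$. Send the $n=Kl+N$ letters through $\cM$
in a uniformly random order, against a strategy that does not depend on the
order, and put the outputs $O$ back in the original order. Let $\omega_j$ be the
resulting state of the outputs and the reference of block $j$. There is a
probability measure $\mu$ on the states of $J$ such that
\[
\Big\|\omega_j-\int\cM_\sigma^{\otimes l}(\varphi_j)\,d\mu(\sigma)\Big\|_1\le\eta_N
\qquad\text{for all }j\in[K].
\]
Here $\eta_N\to0$ is a sequence that depends only on $l$, $d_A$ and $d_O$. If $F$
is trivial, the uniform order can be replaced by a fixed law on at most $Kn^l+1$
orders.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{reduce}]
The new label $Z^K$ consists of $K$ independent copies of $Z$. The new input
consists of the $K$ corresponding blocks and $N$ maximally mixed letters, and the
seed $W$ is their order, as in Lemma~\ref{interleave}.

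The operators $\sigma^{\otimes l}$ span a real space of dimension at most
$e^{\lambda_l}$. By Carath\'eodory's theorem, every mixture
$\int\cM_\sigma^{\otimes l}d\mu$ can be written with at most $e^{\lambda_l}$
terms. Below, $o(1)$ refers to $K,N\to\infty$ and is uniform in $s$ and in the
assignment. We use that the type of $Z^K$ has mean $\ell_1$-distance $o(1)$ from
$p$, and that entropies are uniformly continuous in fixed dimension.

Take $O=B$. For each value $\bz$ of $Z^K$, Lemma~\ref{interleave} gives a measure
$\mu_\bz$. Let $\bar\omega$ be the joint state of the label and Bob's output of
block $j$, averaged over $j\in[K]$. Since $\mu_\bz$ does not depend on $j$, we may
replace the type of $\bz$ by $p$ and obtain
\[
\Big\|\bar\omega-\int\sum_zp(z)|z\rangle\langle z|\otimes
\cM_\sigma^{\otimes l}(\rho_z)\,d\bar\mu(\sigma)\Big\|_1=o(1),
\qquad\bar\mu=\E\,\mu_{Z^K}.
\]
Bob can reorder his outputs using $W$. Strong subadditivity and concavity of the
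conditional entropy give
\[
H(Z_i^K|Z_{<i}^KWB^n)\le K\,H(Z_i|Z_{<i}B^l)_{\bar\omega}
\le K\Big(\sup_\sigma H(Z_i|Z_{<i}B^l)_{s,\sigma}+\lambda_l+o(1)\Big).
\]
The second step holds because revealing a classical variable with
$e^{\lambda_l}$ values lowers a conditional entropy by at most $\lambda_l$.
Subtracting from $KH(Z_i|Z_{<i})$, and repeating the argument with $O=E$, proves
the bounds on $I_0,I_1,I_2$.

For $I_L$, fix the values $(\bu,\bv)$ of $(U^K,V^K)$, and hence the strategy. Send
the purified blocks $\varphi_{u_jv_j}$ of \eqref{purified}, formed for the
seedless ensemble $\cE$. Apply Lemma~\ref{interleave} with $O=BG$ and reference
$YA'$. The system $Y_1\dots Y_{j-1}WE^nT$ is disjoint from the system carrying
$\omega_j$, so it can be obtained from a purifying system by a channel. The chain
rule, data processing and \eqref{duality} give
\[
H(Y^K|WE^nT)\ge\sum_jf(\omega_j)
\ge\int\sum_jf\big(\cM_\sigma^{\otimes l}(\varphi_{u_jv_j})\big)\,d\mu(\sigma)
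-K\big(\lambda_l+o(1)\big).
\]
In the second step we used that the entropy of a mixture of $e^{\lambda_l}$
states lies between the mean entropy and the mean entropy plus $\lambda_l$.
Memoryless strategies are pure, so \eqref{duality} gives, for every $\sigma$,
\[
\sum_{u,v}p(u,v)f\big(\cM_\sigma^{\otimes l}(\varphi_{uv})\big)\ge H(Y|UV)-I_L^\mem(\cE).
\]
As $f$ is bounded, replacing the type of $(\bu,\bv)$ by $p$ costs $K\cdot o(1)$ on
average. This proves the bound on $I_L$.
\end{proof}

\begin{proof}[Proof of the direct parts of Theorems~\ref{main1} and~\ref{main2}]
The claims involving $\cR_\ad$ are Proposition~\ref{direct}(2) for seedless
ensembles. For $\cR_\mem$, start with a seedless $l$-ensemble. Its memoryless
quantities are additive under tensor powers, so we may assume that $\lambda_l/l$
is as small as we wish. Apply Proposition~\ref{reduce} with $N$ large and then
$K$ much larger. Proposition~\ref{direct}(1) gives $\cR_\mem\subset C_\sr[\cJ]$.
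If $F$ is trivial, then $\ln|\cW|=O(\ln K)$ is negligible compared with $Kl$, and
Proposition~\ref{direct}(2) gives the last claim of Theorem~\ref{main2}. In all
cases the block length is proportional to $k$, which proves
Remark~\ref{exponential}.
\end{proof}

\section{Outer bounds for the capacity regions}\label{outer}
Since $C_\un[\cJ]\subset C_\sr[\cJ]$, the following proposition completes the
proofs of both theorems.

\begin{proposition}\label{converse}
We have $C_\un[\cJ]\subset\cR_\ad$ and $C_\sr[\cJ]\subset\cR_\mem$. If $\cJ$ is
$B$-symmetrizable, every unassisted code with $M_0M_1M_2>1$ has $e_B\ge1/2$. If
$\cJ$ is $E$-symmetrizable, every unassisted code with $M_0>1$ has $e_E\ge1/2$.
\end{proposition}
\begin{proof}
Consider an unassisted code with $e_B,e_E,e_L\le\epsilon<1/3$. It defines a
seedless $n$-ensemble whose label $Z$ is the uniformly distributed message. The
errors are maximal over messages and strategies, so they are at most $\epsilon$
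under every assignment. Fano's inequality and data processing give
\[
I_i\ge(1-\epsilon)\ln M_i-\ln2\qquad(i=0,1,2).
\]
If the assignment does not depend on $y$, the state of $ZET$ is within $2\epsilon$
in trace norm of the state obtained by always encoding the confidential message
$1$. In the latter state $Y$ is independent of $UVET$. Lemma~\ref{AFW} gives
$I_L\le2\epsilon\ln M_2+2\ln2$. Hence $\cB_\ad$ contains the point with
coordinates
\[
\big((1-3\epsilon)\ln M_i-3\ln2\big)_+ .
\]
Dividing by $n$ and passing to the limit proves the first inclusion.

For a code with shared randomness, let $U$ consist of the common message and $W$.
This is again a seedless ensemble. A memoryless strategy does not depend on $W$,
so the same estimates hold for the memoryless quantities. For $I_0^\mem$, note
that $I(U;B)\ge I(U;B|W)$, and likewise for $E$. This proves the second
inclusion.

Finally, under symmetrizability, two codewords have outputs that are arbitrarily
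close for suitable compound states and strategies. No decoder identifies both
with probability bounded above $1/2$ by a positive margin.
\end{proof}

\section{Compound channels and the effect of the jammer's output}\label{special}
We first specialize to channels without a jammer.

\begin{corollary}\label{compound}
If $J$ and $F$ are trivial, then $C_\un[\cJ]$ is the closure of the set of
nonnegative triples that satisfy, for some seedless $l$-ensemble,
\begin{gather*}
lR_0\le\inf_s\min\{I(U;B),I(U;E)\},\qquad lR_1\le\inf_sI(V;B|U),\\
lR_2\le\Big(\inf_sI(Y;B|UV)-\sup_sI(Y;E|UV)\Big)_+ .
\end{gather*}
\end{corollary}
\begin{proof}
The set described is $\cR_\mem$. We must show that the symmetrizable cases of
Theorem~\ref{main2} remove nothing from it. If it has a nonzero point, some
ensemble satisfies $\inf_sI(Z;B)>0$. Let $\bar\rho$ be its mean input. By
continuity there is $\gamma>0$ such that, for every $s$, Bob's outputs for
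$\bar\rho$ and for some $\rho_z$ are at distance at least $\gamma$. Compare the
inputs $\bigotimes_z(\rho_z\otimes\bar\rho)$ and
$\bigotimes_z(\bar\rho\otimes\bar\rho)$. All factors of the second output are
equal, whereas two factors of the first are at distance at least $\gamma$. So the
outputs are at distance at least $\gamma/2$ for all $s,s'$, and $\cJ$ is not
$B$-symmetrizable. If the set has a point with $R_0>0$, the same argument applies
to Eve.
\end{proof}

For $M_1=1$ the converse produces ensembles with constant $V$, and for $M_0=1$
ensembles with constant $U$. After including the remaining outer label in $Y$,
the sections $R_1=0$ and $R_0=0$ are therefore the BCC and TPC regions of
\cite{BJS}, for classical as well as quantum inputs. By Remark~\ref{exponential}
and Lemma~\ref{AFW}, our codes meet the mutual information criterion used there.
Without a jammer, the proof of Proposition~\ref{converse} needs only average
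errors and that criterion. Thus the capacity theorems of \cite{BJS} follow.

The next example shows that the two formulas are different.

\begin{proposition}\label{example}
There are $c_0>0$ and classical channels, indexed by $\gamma\in(0,1/2)$, whose
capacity for public messages is at least $c_0$ with shared randomness, and is
positive but at most $h(\gamma)$ without it. If the output $F$ is removed, the
unassisted capacity is at least $c_0$.
\end{proposition}
\begin{proof}
Alice inputs $x\in\{1,2,3,4\}$ and the jammer inputs $j\in\{0,1\}$. The output $F$
is a copy of $x$, and $E$ is trivial. For $x=1,2,3$, Bob receives a bit that
equals $1$ with probability $j$, $1/2$ and $j/2$, respectively. For $x=4$, he
receives a symbol $*$ with probability $\gamma$, and a uniform bit otherwise.

The inputs $2$ and $4$ have distinct output laws that do not depend on $j$. So the
channel is not $B$-symmetrizable, and its unassisted capacity is positive. If a
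memoryless jammer chooses $j=1$ with probability $a$, the first three inputs give
the probabilities $a$, $1/2$ and $a/2$, which are never all equal. By compactness,
a uniform $V$ on these inputs has $\inf_aI(V;B)=c_0>0$, independently of $\gamma$.
The lower bounds now follow from Theorems~\ref{main1} and~\ref{main2}.

For the upper bound, take any seedless $l$-ensemble. A jammer who knows $z$ and
the earlier inputs can compute the conditional law of the next input. Given that
no $*$ occurs, the probability of the output $1$ is at most $1/2$ for $j=0$ and at
least $1/2$ for $j=1$. A suitable random $j$ therefore makes this bit uniform,
given $z$ and the entire past. With $\gamma_t=\Pr(B_t=*)\le\gamma$, we obtain
\[
H(B_t)\le h(\gamma_t)+(1-\gamma_t)\ln2,\qquad
H(B_t|ZB_1\dots B_{t-1})\ge(1-\gamma_t)\ln2 .
\]
Hence $I(V;B|U)\le I(Z;B)\le l\,h(\gamma)$, and Theorem~\ref{main2} applies.
\end{proof}

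\section{Concluding remarks and future work}
The codes above depend on the jammer only through the product inequality
\eqref{dominated}. With shared randomness, random interleaving then removes every
advantage of adaptive over memoryless jamming. Without it, the advantage can be
real, as Proposition~\ref{example} shows.

Like those of \cite{BJS}, our formulas are multi-letter and our converses are
weak converses. The symmetrizability conditions also involve all block lengths,
and we do not know a finite test for them. Two further questions are left open:
how the region grows from $C_\un$ to $C_\sr$ with the rate of shared randomness,
and how it changes when the jammer is subject to a cost constraint.

\appendix
\section{Auxiliary results}

\begin{lemma}[\cite{HN}]\label{HN}
For finitely many operators $0\le Q(j)\le\one$, there is a POVM $(D_j)$ with
$\one-D_j\le2(\one-Q(j))+4\sum_{j'\ne j}Q(j')$.
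\end{lemma}

\begin{lemma}[\cite{AW}]\label{chernoff}
Let $0\le\Lambda_1,\dots,\Lambda_L\le\one$ be i.i.d.\ random operators in
dimension $d$, with $L\,\E\Lambda_1\le\one$. Then
$\Pr(\|\sum_j\Lambda_j\|>x)\le d\,e^{2-x}$.
\end{lemma}
\noindent This is the bound $d\,e^{-x}\|\E e^{\Lambda_1}\|^L$ of \cite{AW},
combined with $e^{\Lambda_1}\le\one+2\Lambda_1$.

\begin{lemma}[\cite{Win}]\label{AFW}
If $\frac12\|\rho-\sigma\|_1\le\epsilon\le1$ for states on $XX'$, then
\[
|H(X|X')_\rho-H(X|X')_\sigma|\le2\epsilon\ln d_X+(1+\epsilon)\,h\Big(\frac{\epsilon}{1+\epsilon}\Big).
\]
\end{lemma}

\begin{lemma}[\cite{CKMR}]\label{definetti}
The $r$-site marginal of a permutation invariant state on $n$ sites of dimension
$d$ is within $4rd^2/n$ in trace norm of a mixture
$\int\rho^{\otimes r}d\mu(\rho)$.
\end{lemma}

\begin{lemma}\label{hoeffding}
Let a state on $r$ sites be dominated by $\cA,\dots,\cA$. Measure an observable
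$\Lambda$ with $\|\Lambda\|\le1$ on every site. The mean outcome exceeds
$\sup_{\rho\in\cA}\tr[\rho\Lambda]+\epsilon$ with probability at most
$e^{-r\epsilon^2/2}$.
\end{lemma}
\begin{proof}
Hoeffding's lemma gives
$\tr[\rho\,e^{\epsilon\Lambda}]\le e^{\epsilon\tr[\rho\Lambda]+\epsilon^2/2}$.
Use \eqref{dominated} with $\Lambda_t=e^{\epsilon\Lambda}$, and apply Markov's
inequality.
\end{proof}

\section{Tests for adaptively generated states}\label{apptest}

\begin{proof}[Proof of Lemma~\ref{test}]
The test first measures $\ln b$ with Gaussian noise of variance $v=\delta k$, and
then compares $\ln a$ with the outcome. Put
\[
g_x=(2\pi v)^{-1/4}\exp\Big(-\frac{(\ln b-x)^2}{4v}\Big),\qquad
Q_r(a,b)=\int_{\mathbb R}g_x\,\{\ln a\ge x+kr\}\,g_x\,dx .
\]
Since $\int g_x^2\,dx=\one$, we have $0\le Q_r(a,b)\le\one$. For every real
$\lambda$ and every operator $\Lambda$,
\begin{equation}\label{gauss}
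\int e^{\lambda x}g_x\Lambda g_x\,dx
=e^{\lambda^2v/2}\,\E_\theta\,b^{\lambda/2+\mathrm i\theta}\Lambda\,b^{\lambda/2-\mathrm i\theta}.
\end{equation}
Indeed, both sides multiply the block of $\Lambda$ between the eigenvalues
$\beta,\beta'$ of $\ln b$ by
\[
\exp\Big(\frac{\lambda^2v}2+\frac{\lambda(\beta+\beta')}2-\frac{(\beta-\beta')^2}{8v}\Big).
\]
Part 1 follows from $\{\ln a\ge x+kr\}\le e^{-x-kr}a$ and \eqref{gauss} with
$\lambda=-1$.

For part 2, let $\lambda>0$. We have
$\one-\{\ln a\ge x+kr\}\le e^{\lambda(x+kr)}a^{-\lambda}$, so \eqref{gauss} gives
\begin{equation}\label{productbound}
\one-Q_r(a,b)\le e^{\lambda kr+\lambda^2\delta k/2}\,\E_\theta\bigotimes_t\Lambda_t(\theta),
\qquad
\Lambda_t(\theta)=b_t^{\lambda/2+\mathrm i\theta}a_t^{-\lambda}b_t^{\lambda/2-\mathrm i\theta}\ge0 .
\end{equation}
Conjugation by $b_t^{\mathrm i\theta}$ changes $\ln a_t$ by at most
$2\kappa^2|\theta|$ in norm. Expanding the three exponentials in $\lambda$, we
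find for $2\kappa\lambda\le1$ that
\[
\big\|\Lambda_t(\theta)-\one+\lambda(\ln a_t-\ln b_t)\big\|
\le2\kappa^2\lambda|\theta|+4\kappa^2\lambda^2 .
\]
Put $\theta_0=\delta/(8\kappa^2)$, and require also $4\kappa^2\lambda\le\delta/4$
and $\lambda\le1/2$. For $|\theta|\le\theta_0$ and every state $\rho$,
\[
\tr[\rho\Lambda_t(\theta)]\le\exp\big(-\lambda\tr[\rho(\ln a_t-\ln b_t)]+\lambda\delta/2\big).
\]
By \eqref{dominated} and the hypothesis, these values of $\theta$ contribute at
most $e^{-\lambda\delta k/4}$ to the expectation of \eqref{productbound} in
$\omega$.

The remaining values have probability at most $2e^{-2\delta k\theta_0^2}$. For them
we use $\|\Lambda_t(\theta)\|\le e^{2\kappa\lambda}$ and $r\le2\kappa$, which
follows from the hypothesis. They contribute at most
\[
2\exp\big(k\,[\,4\kappa\lambda+\lambda^2\delta/2-2\delta\theta_0^2\,]\big).
\]
This is exponentially small for a sufficiently small $\lambda$ that depends only
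on $\kappa$ and $\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{tangent}]
We start with part 2. For $0<\gamma<1$ put
$\rho^\gamma=(1-\gamma)\rho+\gamma\one/d_X$. Let $\tau$ minimize $f$ on the
closure of the convex set $\{\rho^\gamma:\rho\in\cA\}$, and put
$\Lambda=\ln\tau-\ln\Delta\tau$. The derivative of $f$ at $\tau$ in the direction
$\rho^\gamma-\tau$ is $\tr[(\rho^\gamma-\tau)\Lambda]$, and it is nonnegative.
Since $\tr[\tau\Lambda]=f(\tau)$ and $\|\Lambda\|\le2\ln(d_X/\gamma)$,
\[
\tr[\rho\Lambda]\ge f(\tau)-4\gamma\ln(d_X/\gamma)\qquad(\rho\in\cA).
\]
By uniform continuity of $f$, the right side is at least $\inf_\cA f-\delta/2$ for
some $\gamma$ that does not depend on $\cA$. Take $\kappa=\ln(d_X/\gamma)$.

For part 1, apply the same argument on the product of the sets $\cA_z$ to the
function
\[
I(Z_i;X|Z_{<i})=\E\,H(\rho_{Z_{<i}})-\E\,H(\rho_{Z_{\le i}}).
\]
Put $\Lambda_z=\ln\tau_{z_{\le i}}-\ln\tau_{z_{<i}}$. The value of this function
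at $\tau$ is $\sum_zp(z)\tr[\tau_z\Lambda_z]$, and its directional derivative is
$\sum_zp(z)\tr[(\rho^\gamma_z-\tau_z)\Lambda_z]$. We obtain the claimed
inequality with $\delta/2$, for a family with $\tau_z\ge\gamma\one/d_X$. Such
families form a compact set on which the operators $\Lambda_z$ are continuous. A
sufficiently fine finite net $\cF$ of this set loses at most another $\delta/2$.
\end{proof}

\section{Random interleaving}\label{appinter}

\begin{proof}[Proof of Lemma~\ref{interleave}]
Let $\pi=\one/d_A$ and $N'=N+l$. For a state $\zeta$ on $A^{n-l}$, define a channel
$\Phi[\zeta]:A^l\to O^l$ as follows. Place the input in a uniformly random ordered
$l$-tuple of time slots, fill the other slots with $\Sym\zeta$, run the strategy,
and return the outputs of the chosen slots. Then
\[
\|\Phi[\zeta]-\Phi[\zeta']\|_\diamond\le\|\Sym\zeta-\Sym\zeta'\|_1 .
\]
Moreover $\omega_j=\Phi[\zeta_j](\varphi_j)$, where $\zeta_j$ is the product of
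$\pi^{\otimes N}$ and the input marginals of all blocks other than $j$.

\emph{All blocks see nearly the same channel.} Let $\rho$ be a state on $A^l$, and
put $\tilde\rho=\Sym(\rho\otimes\pi^{\otimes N})$. Expand
$d_A^{N'}\tr\tilde\rho^2$ as an average over two independent placements of $\rho$.
Disjoint placements contribute $1$. Overlapping placements have probability at
most $l^2/N'$ and contribute at most $d_A^l$. Hence
\[
\|\tilde\rho-\pi^{\otimes N'}\|_1^2\le d_A^{N'}\tr\tilde\rho^2-1\le d_A^ll^2/N' .
\]
For $j\ne1$, replacing block $1$ in $\zeta_j$ by $\pi^{\otimes l}$ gives the same
symmetrized state as replacing block $j$ in $\zeta_1$ by $\pi^{\otimes l}$.
Therefore
\begin{equation}\label{same}
\|\Phi[\zeta_j]-\Phi[\zeta_1]\|_\diamond\le2\sqrt{d_A^ll^2/N'} .
\end{equation}

\emph{This channel is nearly a mixture of memoryless ones.} In the definition of
$\Phi[\zeta_1]$, let the jammer choose the slots of blocks $2,\dots,K$ and simulate
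those channel uses in its memory. This gives a strategy on the remaining $N'$
slots, among which the slots of block $1$ are still uniform. Feed each of these
$N'$ slots with half of a maximally entangled state. Let $\Xi$ be the resulting
state of the other halves and the outputs $O$. It has $N'$ sites of dimension
$d=d_Ad_O$.

By Lemma~\ref{causal}, $\Xi$ is dominated at every site by the compact convex set
$\cA$ of Choi states of the channels $\cM_\sigma$. The same is then true of
$\Sym\Xi$ and of its marginals. Tracing out a site leaves the input $\pi$ in that
slot. So the $l$-site marginal of $\Sym\Xi$ is the Choi state of $\Phi[\zeta_1]$.

Fix $\epsilon>0$ and a finite $\epsilon$-net $\mathcal L$ of the Hermitian
operators of norm at most one in dimension $d$. If a state $\rho$ has distance more
than $4\epsilon$ from $\cA$, separation gives some $\Lambda\in\mathcal L$ with
\[
\tr[\rho\Lambda]>\max_{\rho'\in\cA}\tr[\rho'\Lambda]+2\epsilon .
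\]
Let $r\ge l$ satisfy $e^{-r\epsilon^2/2}\le1/2$, and let $\mu$ be the measure from
Lemma~\ref{definetti} for the $r$-site marginal of $\Sym\Xi$. Consider the event
that the mean of $\Lambda$ over $r$ sites exceeds the above maximum by more than
$\epsilon$. In $\rho^{\otimes r}$ it has probability at least $1/2$, by Hoeffding's
inequality. In the marginal of $\Sym\Xi$ it has probability at most
$e^{-r\epsilon^2/2}$, by Lemma~\ref{hoeffding}. Summing over $\mathcal L$ gives
\[
\mu\{\rho:\operatorname{dist}(\rho,\cA)>4\epsilon\}
\le2|\mathcal L|\big(e^{-r\epsilon^2/2}+4rd^2/N'\big)=:\epsilon' .
\]
We may take $\mu$ finitely supported, and move each of its points to a nearest point
of $\cA$. It follows that the Choi state of $\Phi[\zeta_1]$ is within
\[
4rd^2/N'+4l\epsilon+2\epsilon'
\]
of the Choi state of a mixture of the channels $\cM_\sigma^{\otimes l}$. The
distance in diamond norm is at most $d_A^l$ times this number. It becomes
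arbitrarily small if we choose $\epsilon$ small, then $r$ large, then $N$ large.
These choices depend only on $l$, $d_A$ and $d_O$. Together with \eqref{same}, this
proves the first claim.

If $F$ is trivial, the jammer's inputs are in a fixed state on $J^n$. Then
$\omega_j$ depends on the random order only through the law of the ordered
$l$-tuple of slots of block $j$. These $K$ laws are given by at most $Kn^l$ linear
functionals. By Carath\'eodory's theorem, a law on at most $Kn^l+1$ orders
reproduces them.
\end{proof}

\end{document}
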